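# Sharp Convexity Thresholds and a Globally Convex Loss Model for Finite Communications Buffers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Kim–Shroff formula $\alpha e^{-m/2}$ estimates the loss probability of a finite G/D/1 buffer from the mean $\lambda$, variance $\sigma^2$ and autocovariance of the arrivals. It is known to be convex at service rates above $\lambda+0.5\sigma$. We find its exact range of convexity for every autocovariance and buffer size. The best universal replacement for $0.5$ is $t^*\approx0.20002$. The formula is jointly convex in rate and buffer size where $m\ge4/(4-\pi)$, and this constant is also sharp. Changing the prefactor gives a model that is jointly convex at all rates and buffer sizes. For stationary Gaussian arrivals with nonnegative correlations, the true loss lies between this model and $C(1+m)^2$ times it, with $C$ an absolute constant. The power $2$ is optimal for this model.**

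***Keywords*: Convexity, finite buffers, loss probability, Gaussian traffic.**

## I. Introduction

A faster server or a larger buffer loses less traffic but costs more. Balancing the two is a convex program when the loss model is convex. The true fluid loss is jointly convex in rate and buffer size [1], but it can rarely be computed. Designers therefore use approximations, such as the formula of Kim and Shroff [2], and these need not inherit convexity.

The closest earlier work is by Ghamkhari and Mohsenian-Rad [3]. They proved that this formula is convex for service rates $\mu\ge\lambda+0.5\sigma$, and obtained a convex model at lower rates by attaching a tangent segment. Kiani and Ansari [4] studied the formula when a deadline determines the buffer size. The accuracy results in [2] and [5] are asymptotic, for large buffers and for many sources respectively. The non-asymptotic bounds in [6] concern Markovian arrivals.

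Theorem 1 below replaces the sufficient condition of [3] by a necessary and sufficient one. Theorem 2 lets the buffer size vary as well. Both concern the formula itself and make no assumption on the arrival distribution beyond stationary second moments. Theorem 3 gives a model that is convex everywhere. For Gaussian arrivals satisfying a variance growth condition, it also bounds the relative error at every rate and buffer size.

## II. Example Rate and Buffer Allocation Problems

### A. Case 1: Profit Maximization under Uncertain Traffic

As in [3], suppose traffic scenario $\psi$ has probability $p_\psi$, mean rate $\lambda_\psi$ and loss model $q_\psi$. Revenue is concave and non-decreasing, and cost is convex. The problem

$$\max_\mu\ \sum_\psi p_\psi\,\mathrm{Rev}\big(\lambda_\psi(1-q_\psi(\mu))\big)-\mathrm{Cost}(\mu)\tag{1}$$

is convex on any interval on which every $q_\psi$ is convex. Since one rate serves all scenarios, rates near or below some $\lambda_\psi$ matter.

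### B. Case 2: Joint Rate and Buffer Dimensioning

Given prices $c_1,c_2>0$ and a loss target $\varepsilon$, consider choosing both the rate and the buffer size $L$:

$$\min_{\mu\ge\lambda,\ L\ge0}\ c_1(\mu-\lambda)+c_2L\quad\text{subject to}\quad q(\mu,L)\le\varepsilon.\tag{2}$$

This problem calls for joint convexity of the loss model $q$.

## III. Loss Probability Models

Let the arrivals $X_k$ be stationary, with mean $\lambda>0$, variance $\sigma^2>0$ and autocovariance $\rho$. The standard deviation $S_n$ of the work arriving in $n$ slots is given by

$$S_n^2=n\sigma^2+2\sum_{l=1}^{n-1}(n-l)\rho(l).\tag{3}$$

It is subadditive in $n$, so $S_n\le n\sigma$. For real $t$, put

$$a_j(t)=\int_0^\infty x^je^{-tx-x^2/2}\,dx,\qquad h=\frac{a_2}{a_1},\qquad g=\frac{a_3}{a_1}.\tag{4}$$

With $t=(\mu-\lambda)/\sigma\ge0$, the formula of [2], [3] reads

$$q_I=\alpha(\mu)e^{-m/2},\qquad \alpha(\mu)=\frac{\sigma a_1(t)}{\lambda\sqrt{2\pi}},\qquad m=z^2,\tag{5}$$

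where $z=\inf_{n\ge1}z_n$ and $z_n=(L+n\sigma t)/S_n$. We set $z_n=\infty$ if $S_n=0$.

The function $z(t)$ is concave, with right derivative $z'_+\ge1$. For $t>0$ let $w=1/z'_+(t)$, and define

$$F(t)=gw^2+2hwz+z^2,\qquad t_c=\inf\{t>0:F(t)\ge1\},\qquad \mu_c=\lambda+\sigma t_c.\tag{6}$$

Let $t^*\approx0.20002$ be the unique positive root of

$$\Gamma(t):=2t\big(h(t)+\sqrt{g(t)}\big)=1,\tag{7}$$

and let $\ell^*=(t^{*2}g(t^*))^{1/4}-t^*\approx0.3155$.

**Theorem 1:** For every autocovariance and every $L\ge0$, the function $F$ is strictly increasing, and the following hold.

(a) $q_I$ is decreasing on $[\lambda,\infty)$. It is convex on a subinterval of positive length if and only if that subinterval lies in $[\mu_c,\infty)$.

(b) $\mu_c-\lambda\le\min\{t^*\sigma,\ \sup_n(S_n-L)^+/n\}$.

(c) If $L>0$, $\sup_nS_n=\infty$ and $S_n/n\to0$, then $\mu_c>\lambda$.

(d) Fix $\ell=L/\sigma$. The maximum of $t_c$ over all autocovariances is $0$ if $\ell=0$, and is $t^*$ if $\ell\ge\ell^*$. If $0<\ell<\ell^*$, it is the unique positive root of

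$$\frac{t^2g(t)}{(t+\ell)^2}+2th(t)+(t+\ell)^2=1.\tag{8}$$

The supremum over finitely supported autocovariances is the same.

Parts (a)–(c) also hold for a deadline buffer of size $L+D\mu$ with $D\ge0$. In that case $z_n$ is formed with this size, and $L$ in (b) and (c) is replaced by $L+D\lambda$.

Appendix A contains the proof. Because $F$ is monotone, $\mu_c$ can be located by bisection.

Convexity on all of $\mu\ge\lambda$ is asserted in [3, Appendix B] for large buffers, and in the proof of [4, Theorem 1] for deadline buffers. By part (c), independent arrivals are a counterexample to both assertions when $n$ ranges over all positive integers.

We now let $L$ vary. For $c\ge0$, the set

$$\Omega_c=\{(\mu,L):\mu\ge\lambda,\ L\ge0,\ m\ge c\}\tag{9}$$

is an intersection of half-planes, and hence convex.

**Theorem 2:** For every autocovariance, $q_I$ is jointly convex on $\Omega_c$ if $c\ge4/(4-\pi)$. For every autocovariance with $S_n/n\to0$, it is not convex on $\Omega_c$ for any smaller $c$.

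The proof is in Appendix B. Since $e^{-2/(4-\pi)}>0.097$, the region includes every design with $q_I\le0.097\alpha(\mu)$.

By Theorems 1 and 2, convexity everywhere requires a different formula. Let $\xi$ be standard normal, and put

$$G(y)=E(\xi-y)^+=a_1(y)e^{-y^2/2}/\sqrt{2\pi}.$$

For all $\mu,L\ge0$, define

$$q^\circ(\mu,L)=\sup_{n\ge1}\frac{E\big(S_n\xi-L-n(\mu-\lambda)\big)^+}{n\lambda}.\tag{10}$$

When $S_n>0$, the $n$th term is $S_nG(z_n)/(n\lambda)$. Thus (10) keeps the exponents of (5), and replaces the prefactor $\sigma a_1(t)$ by $S_na_1(z_n)/n$.

To assess accuracy, we use the slotted fluid queue of [2]. It starts from $Q_0=0$, and its content and losses are

$$Q_k=\min\{L,(Q_{k-1}+X_k-\mu)^+\},\qquad U_k=(Q_{k-1}+X_k-\mu-L)^+.\tag{11}$$

The true loss ratio is $\tilde q=\lim_NE\sum_{k\le N}U_k/(N\lambda)$. Our variance growth condition is that, for some $K\ge1$,

$$S_k^2/k\le K\,S_n^2/n\qquad\text{whenever }k\le n.\tag{12}$$

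By (3), this holds with $K=1$ whenever $\rho\ge0$, including long-range dependent cases. It also holds with $K=f_2/f_1$ if the spectral density lies between positive constants $f_1$ and $f_2$. We set $m=0$ when $\mu<\lambda$.

**Theorem 3:**

(a) For every autocovariance, $q^\circ$ is jointly convex and non-increasing on $\mu,L\ge0$. It satisfies $q^\circ\ge(1-\mu/\lambda)^+$, and $q^\circ\le q_I$ when $\mu\ge\lambda$.

(b) Suppose the arrivals are Gaussian and satisfy (12). There is a constant $C_K$, depending only on $K$, such that for all $\mu,L\ge0$,

$$q^\circ\le\tilde q\le C_K(1+m)^2q^\circ.\tag{13}$$

(c) Under the assumptions of (b), there is a constant $C'_K$, depending only on $K$, with the following property. If $m=m(\mu,L)\ge1$ and $x=1+C'_K\log(1+m)/m$, then

$$\tilde q\big(\lambda+x(\mu-\lambda),\,xL\big)\le q^\circ(\mu,L).\tag{14}$$

(d) The factor $(1+m)^2$ in (13) cannot be replaced by any $o(m^2)$ function, even for $\rho\ge0$.

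Appendix C contains the proof. The lower bound in (13) is the familiar observation that work in excess of a window's service and storage must be lost. Our contribution is the upper bound and its optimality.

By part (a), $m\le2\log(\alpha(\lambda)/q^\circ)$ for $\mu\ge\lambda$, so the error factor is at most of the order of a squared logarithm. At critical load and in overload, it is a constant.

## IV. Case Studies

We begin with Case 1. With the model $q_I$, problem (1) is convex once $\mu$ exceeds the threshold $\mu_c$ of each scenario. For independent arrivals $S_n=\sigma\sqrt n$, and Theorem 1(b) gives $\mu_c\le\lambda+\sigma^2/(4L)$. At $L=20\sigma$ this margin is $\sigma/80$, forty times smaller than the margin in [3]. With the model $q^\circ$, no margin is needed.

The models also differ in accuracy. Take independent Gaussian arrivals, $\mu=\lambda$, and a positive integer $\ell=L/\sigma$. The term $n=\ell^2$ of (10), together with $\sup_{y>0}yG(y)<\infty$ and (13), gives

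$$G(1)\frac{\sigma}{\lambda\ell}\le q^\circ\le\tilde q\le C\frac{\sigma}{\lambda\ell}$$

for an absolute constant $C$. In contrast, $q_I(\lambda)=\alpha(\lambda)$ does not depend on the buffer size.

At this rate, the convex model of [3] follows a right tangent to $q_I$ drawn at some $t\ge1/2$. At that point $z^2\ge4\ell t\ge2\ell$, $tz'_+\le z$, and $th\le2$ by (15) below. Its value at $\lambda$ is therefore

$$\alpha(\lambda+\sigma t)e^{-z^2/2}(1+th+tzz'_+)\le\alpha(\lambda)(3+2\ell)e^{-\ell}.$$

It underestimates the loss by a factor exponential in $\ell$, and by more than $10^5$ at $\ell=20$.

We turn to Case 2, for Gaussian arrivals satisfying (12). With $q=q^\circ$, problem (2) is convex. Its value is at most the true optimal cost, since $q^\circ\le\tilde q$. If its solution has $m\ge1$, the scaling in (14) produces a design that meets the true loss target. That design costs at most $1+C'_K\log(1+m)/m$ times the true optimum.

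## V. Conclusions

We determined exactly where the Kim–Shroff formula is convex in the service rate, and found the sharp level of its exponent for joint convexity. The model (10) is convex everywhere. Its accuracy guarantee is proved only for Gaussian arrivals satisfying (12), and we have not computed or optimized the constants $C_K$ and $C'_K$.

## Appendix A: Proof of Theorem 1

Integration by parts gives $a_1=1-ta_0$, $a_2=a_0-ta_1$ and $a_3=2a_1-ta_2$. Also $a_j'=-a_{j+1}$. Writing $v=g-h^2$, we obtain, for all real $t$,

$$g=2-th,\qquad h'=-v,\qquad g'=tv-h<0,\qquad 0<v\le1.\tag{15}$$

The inequalities follow from strict log-convexity of $a_j$ in $j$. It gives $v>0$ and $g'=(a_2a_3-a_1a_4)/a_1^2<0$. It also gives $2-v=h(t+h)=a_0a_2/a_1^2\ge1$. In particular, $u:=th=2-g$ is strictly increasing.

Steps 1–5 allow a deadline buffer, so that

$$z_n(t)=\frac{L+D\lambda+(n+D)\sigma t}{S_n}.$$

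Each finite $z_n$ is affine, with nonnegative intercept and slope at least $1$. Hence $z$ is concave, and $z(t)-t$ is nonnegative and non-decreasing. Being non-decreasing and upper semicontinuous, $z$ is also continuous at $0$.

Up to a positive constant, $q_I$ equals the decreasing function $f=a_1e^{-z^2/2}$. As in [3], we differentiate a single term twice. If $y(t)$ is affine with slope $1/w$, then

$$\big(a_1e^{-y^2/2}\big)''=\frac{a_1e^{-y^2/2}}{w^2}\big(gw^2+2hwy+y^2-1\big).\tag{16}$$

**Step 1: $F$ is strictly increasing.** Let $0<s<t$, $w=w(s)\le1$ and $y(t)=z(s)+t-s$. Since $w(t)\ge w$ and $z(t)\ge y(t)$,

$$F(t)\ge g(t)w^2+2h(t)wy(t)+y(t)^2.$$

The right side equals $F(s)$ at $t=s$. By (15), its derivative is

$$tvw^2+hw(2-w)+2y(1-vw)>0.$$

**Step 2: Convexity above $t_c$.** Suppose $f$ is not convex on $[t_c,\infty)$. Then $f$ minus some chord has a local maximum at a point $s>t_c$. Let $y\ge z$ be the right tangent to $z$ at $s$. The smooth function $a_1e^{-y^2/2}$ lies below $f$ and touches it at $s$. After subtracting the same chord, it too has a local maximum at $s$. This contradicts (16), because $F(s)>1$.

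**Step 3: Non-convexity below $t_c$.** By subadditivity, $S_n/n$ has a limit $s_\infty\ge0$. Thus $z_n\to z_\infty:=\sigma t/s_\infty$ locally uniformly on $t>0$, where $z_\infty=\infty$ if $s_\infty=0$.

On any open interval in $(0,t_c)$, either $z=z_\infty$ throughout, or $z<z_\infty$ at some point. Near such a point, $z$ is a minimum of finitely many affine functions. In both cases $z$ is affine on a subinterval. There $f''<0$, by (16) and $F<1$. This proves (a).

**Step 4: Upper bounds.** Concavity and $z(0)\ge0$ give $wz\ge t$. Therefore

$$F(t)\ge\frac{gt^2}{z^2}+2th+z^2\ge\Gamma(t).\tag{17}$$

We have $\Gamma=2u+2\sqrt{t^2g}$ and $(t^2g)'=t(4-3u+t^2v)$. So $\Gamma$ increases strictly while $u\le1$, and exceeds $2$ afterwards. To five decimals, $\Gamma(0.2)=0.99992$ and $\Gamma(0.2001)=1.00039$. Hence (7) has a unique positive root, and $t_c\le t^*$.

If $t>0$ and $\sigma t\ge\sup_n(S_n-L-D\lambda)^+/n$, then $F(t)\ge z^2\ge1$. This proves (b).

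**Step 5: Positivity of $t_c$.** Under the assumptions of (c), $z(0)=0$. Every $z_n$ has positive intercept and the slopes tend to infinity, so $z(t)/t\to\infty$ as $t\downarrow0$. By concavity, $z'_+(t)\to\infty$. Thus $w$, $z$ and $F$ all tend to $0$, which proves (c).

**Step 6: The worst autocovariance.** Let $D=0$. If $\ell=0$, then $z=t$ and $F=2+t^2$, so $t_c=0$. For $\ell>0$, set

$$H(t)=\min_{t\le y\le t+\ell}\Big(\frac{gt^2}{y^2}+2th+y^2\Big).$$

This function is continuous and at least $\Gamma$. Taking $y=\sqrt t$ shows that it tends to $0$ as $t\downarrow0$. So $H(\tau)=1$ for some $\tau\in(0,t^*]$. Since $t\le z\le z_1=t+\ell$, (17) gives $F\ge H$. Hence $t_c\le\tau$ for every autocovariance.

Let $y$ attain the minimum at $\tau$, and put $\omega=\tau/y\le1$. With independent standard normals $\xi,\xi_k$, take

$$X_k=\lambda+\sigma\omega\xi+\sigma\sqrt{(1-\omega^2)/2}\,(\xi_k-\xi_{k-1}).$$

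Then $S_n^2=\sigma^2(\omega^2n^2+1-\omega^2)$. The inequality $z_n(t)\ge t/\omega$ is equivalent to $\ell^2+2n\ell t+t^2\ge t^2/\omega^2$. It holds for $t\le\tau$, because $t/\omega\le t+\ell$ there.

Since also $z_n(t)\to t/\omega$, we have $z(t)=t/\omega$ on $[0,\tau]$. Thus $F(t)$ increases strictly to $H(\tau)=1$ as $t\uparrow\tau$, and $t_c=\tau$. So $\tau$ is the required maximum, and in particular it is the only root of $H=1$ in $(0,t^*]$.

For finite support, replace $\xi$ in $X_k$ by $N^{-1/2}(\xi'_{k+1}+\dots+\xi'_{k+N})$, using fresh independent standard normals. As $N\to\infty$, each $S_n$ increases to its value above, so $q_I$ converges pointwise. Pointwise limits preserve convexity, so these thresholds have supremum $\tau$.

**Step 7: The value of $\tau$.** The unconstrained minimizer in $H$ is $y_0=(gt^2)^{1/4}$, with value $\Gamma(t)$. If $\ell\ge\ell^*$, it is feasible at $t^*$, so $\tau=t^*$.

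Let $0<\ell<\ell^*$. At $\tau$ we have $2u\le1$, so $g\ge3/2$ and $y_0>\tau$. If $y_0\le\tau+\ell$, then $\Gamma(\tau)=1$, which forces $\tau=t^*$ and $\ell\ge\ell^*$. Hence the minimum is at $y=\tau+\ell$, and $\tau$ solves (8).

With $r=t/(t+\ell)$, the left side of (8) has derivative $u'(2-r^2)+2grr'+2(t+\ell)>0$. Its root is therefore unique. ■

## Appendix B: Proof of Theorem 2

For each $n$ with $S_n>0$, the pair $(t,y)=(t,z_n)$ is an invertible affine function of $(\mu,L)$. In these coordinates, the Hessian of $a_1(t)e^{-y^2/2}$ is a positive multiple of

$$\begin{pmatrix}g&hy\\hy&y^2-1\end{pmatrix}.$$

It is positive semidefinite exactly when $y^2\ge g/v=(1-h^2/g)^{-1}$.

Koch [7, Theorem 3.1] proved a monotonicity theorem for Hermite functions. In the notation (4), it says that $a_{j+1}^2/(a_ja_{j+2})$ is strictly decreasing on $\mathbb R$ for each $j>-1$. Taking $j=1$ gives $h^2/g\le h(0)^2/g(0)=\pi/4$ for $t\ge0$. Hence every term is convex on $\Omega_c$ when $c\ge4/(4-\pi)$, and so is their supremum $q_I$.

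Conversely, let $S_n/n\to0$ and choose $c'$ with $\max\{c,1\}<c'<4/(4-\pi)$. For $t>0$, $z$ is locally a minimum of finitely many affine functions of $(\mu,L)$. Choose $t\in(0,1)$ so small that $g/v>c'$. As $L$ runs from $0$ to $\infty$, $z$ runs continuously from $t$ to $\infty$. So $z^2=c'$ for some $L>0$.

Near this point there is an open set on which $z$ equals a single $z_n$ and $c<z^2<g/v$. That set lies in $\Omega_c$, and the Hessian is indefinite on it. ■

## Appendix C: Proof of Theorem 3

Each term of (10) is the mean of the positive part of a non-increasing affine function of $(\mu,L)$. This gives convexity and monotonicity. Jensen's inequality and $n\to\infty$ give $q^\circ\ge(1-\mu/\lambda)^+$. For $t\ge0$, the bounds $S_n/n\le\sigma$ and $z_n\ge t$ give $q^\circ\le q_I$. This proves (a).

From now on the arrivals are Gaussian and satisfy (12). Write

$$\delta=\mu-\lambda,\qquad \Lambda=\lambda\tilde q,\qquad R=\lambda q^\circ,\qquad W(i,j)=\sum_{i<k\le j}(X_k-\lambda).$$

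The letter $C$ denotes constants that depend only on $K$.

By (15), $-G'(y)/G(y)=y+h(y)$ is non-decreasing, and $h(y)<2$ for $y\ge0$. Also $a_1$ is decreasing. For $s\ge0$ and $y'\ge y\ge0$, it follows that

$$G(y-s)\le e^{s(y+2)}G(y),\qquad G(y')\le e^{-(y'^2-y^2)/2}G(y).\tag{18}$$

We use two standard facts about the maximum $Y^*$ of a finite centered Gaussian family with variances at most $1$.

- Dudley's bound [8] states that $EY^*\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number in the $L^2$ metric.
- $Y^*-EY^*$ has the law of a Brownian motion stopped at a stopping time bounded by $1$ [9]. Optional stopping then gives $E(Y^*-y)^+\le G(y-EY^*)$.

The subdivision in Step 2 and the double sum in Step 6 are standard techniques for Gaussian extremes [10].

**Step 1: A representation of the loss.** We claim that

$$\sum_{k\le N}U_k=\max\sum_{(i,j]}\big(W(i,j)-\delta(j-i)-L\big),\tag{19}$$

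where the maximum is over families, possibly empty, of disjoint integer intervals in $(0,N]$. The right side is the upward truncated variation [11] of the net input.

Summing (11) over $(i,j]$ shows that the loss there is at least $W(i,j)-\delta(j-i)+Q_i-Q_j$. This gives "$\ge$". For equality, group the slots $k$ with $U_k>0$ by the last time $i<k$ at which $Q_i=0$, and let $j$ be the last slot of each group. The intervals $(i,j]$ are disjoint and contain all losses. On each, no service is unused, $Q_i=0$ and $Q_j=L$. This proves (19).

The mean of (19) is superadditive in $N$, so $\Lambda$ exists and equals $\sup_NN^{-1}E\sum_{k\le N}U_k$. In particular, $\Lambda\ge R$. By (19), $\Lambda$ is also $1$-Lipschitz in $\delta$.

If $\delta>0$, then $S_n/n\ge\delta/z_n$ for every $n$. Hence

$$R\ge\delta G(z)/z.\tag{20}$$

**Step 2: One time scale.** Let $\delta>0$, $L'\ge0$ and $b_k=L'+k\delta$. Define

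$$P_n=\{(i,j)\in\mathbb Z^2:0\le i<n,\ n\le j-i<2n\},$$

$$M(n,L')=\frac1nE\max_{(i,j)\in P_n}\big(W(i,j)-b_{j-i}\big)^+.$$

Suppose that $y\ge1/2$ and $0<\theta\le2/y$ satisfy

$$S_k\le b_k/y\qquad(n\le k<2n),\tag{21}$$

$$S_k\le4\sqrt K\,\frac{b_n}{y^2}\sqrt{\frac{k}{\theta n}}\qquad(1\le k\le\theta n).\tag{22}$$

We show that

$$M(n,L')\le C\,\frac{b_n}{n\theta^2y}\,G(y).\tag{23}$$

For $p=(i,j)\in P_n$, put $Y_p=yW(p)/b_{j-i}$. Its variance is at most $1$, by (21). If $p,p'$ have lengths $k,k'$, then

$$Y_p-Y_{p'}=\frac y{b_k}\big(W(p)-W(p')\big)+\frac{b_{k'}-b_k}{b_k}Y_{p'}.$$

When $d=\|p-p'\|_\infty\le\theta n$, condition (22) gives, with $S_0=0$,

$$\|Y_p-Y_{p'}\|_2\le\frac y{b_n}\big(S_{|i-i'|}+S_{|j-j'|}\big)+\frac{2d}n\le\frac{8\sqrt K+4}{y}\sqrt{\frac d{\theta n}}.$$

Since $\theta\le4$, we can cover $P_n$ by at most $30\theta^{-2}$ squares of side $\theta n$. Within one square, the covering number at radius $\epsilon(8\sqrt K+4)/y$ is at most $\lceil\epsilon^{-2}\rceil^2$. So the maximum $Y^*$ over that square has $EY^*\le C/y$. By (18),

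$$E(Y^*-y)^+\le G(y-C/y)\le CG(y).$$

Now sum over the squares and use $(W(p)-b_k)^+\le(2b_n/y)(Y_p-y)^+$. This gives (23).

**Step 3: All time scales.** We show that

$$\Lambda\le C\delta z^3G(z)\qquad\text{if }\delta>0\text{ and }z\ge1.\tag{24}$$

Among $1,2,4,\dots$, let $\nu$ be the least number with $\nu\delta\ge L$, and let $n_1$ be the least with $n_1\ge z^2\nu$. For $k\ge\nu$ we have $S_k\le(L+k\delta)/z\le2k\delta/z$. Combining this with (12) gives, for all $k$,

$$S_k\le\frac{2\delta}z\sqrt{Kk\max\{k,\nu\}}.\tag{25}$$

In (19), cut each interval of length at least $n_1$ into pieces with lengths in $[n_1,2n_1)$, and drop its term $-L$. Group the other intervals by the power of two $n$ for which their length lies in $[n,2n)$. Within one group, each block $[rn,(r+1)n)$ contains at most one left endpoint. By stationarity,

$$\Lambda\le\sum_{n<n_1}M(n,L)+M(n_1,0),\tag{26}$$

where the sum runs over powers of two.

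*Scales $n<\nu$.* Here $L>\nu\delta/2$, so $\nu\delta/2\le b_k\le2\nu\delta$ for $k<2n$. Take

$$\beta=\max\{1,\sqrt{\nu/(32Kn)}\},\qquad y=\beta z,\qquad\theta=y^{-2}.$$

If $\beta=1$, condition (21) follows from the definition of $z$. Otherwise (25) gives $S_k\le\nu\delta/(2y)\le b_k/y$.

Since $\beta\le\sqrt{\nu/n}$, the right side of (22) is at least $2\delta\sqrt{Kk\nu}/z$. So (22) also follows from (25). Using (23), (18) and $\nu/n\le32K\beta^2$, we obtain

$$M(n,L)\le C\delta z^3G(z)\,\beta^5e^{-(\beta^2-1)/2}.$$

At most $\log_2(32K)$ scales have $\beta=1$. The other values of $\beta$ form a geometric sequence with ratio $\sqrt2$. These scales therefore contribute at most $C\delta z^3G(z)$.

*Scales $\nu\le n\le n_1$.* Here $n\delta\le b_n\le2n\delta$. Take

$$y=\frac z{1+z^{-2}}\ge\max\Big\{\frac z2,\ z-\frac1z\Big\},\qquad\theta=\frac{\sqrt{n/\nu}}{z^2}\le\frac{\sqrt2}z.$$

For $n<n_1$, condition (21) holds because $y\le z$. For $n=n_1$ and $L'=0$, it holds because $L\le k\delta/z^2$ when $k\ge n_1$.

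The right side of (22) is at least $(4\delta/z)(Kk\sqrt{n\nu})^{1/2}$. Also $\max\{k,\nu\}\le2\sqrt{n\nu}$ for $k\le\theta n$. So (25) implies (22). By (23) and (18), the term for scale $n$ in (26) is at most $C\delta z^3G(z)\,\nu/n$. Summing this geometric series completes the proof of (24).

**Step 4: Proof of (b).** If $m\ge1$, then (20) and (24) give $\Lambda\le Cm^2R$.

Suppose $m<1$. By (12), $S_n\to\infty$, so $z$ increases continuously from $0$ to $\infty$ as $\delta$ does. Choose $\delta_1>\max\{\delta,0\}$ at which $z=1$. The Lipschitz property and (24) give

$$\Lambda(\delta)\le\Lambda(\delta_1)+\delta_1-\delta\le C\delta_1+(-\delta)^+.$$

By (20) and part (a), $R(\delta)\ge R(\delta_1)\ge G(1)\delta_1$ and $R(\delta)\ge(-\delta)^+$. Hence $\Lambda\le CR$.

**Step 5: Proof of (c).** Multiplying $(\delta,L)$ by $x=1+\eta\ge1$ multiplies $z$ by $x$. By (24), (18) and (20),

$$\frac{\Lambda(x\delta,xL)}{R(\delta,L)}\le Cm^2x^4e^{-(x^2-1)m/2}\le Cm^2e^{4\eta-\eta^2/2}e^{-\eta m}\le Ce^8m^2e^{-\eta m}.$$

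For $\eta=C'_K\log(1+m)/m$ with $C'_K$ large enough, this is at most $1$ for all $m\ge1$.

**Step 6: Proof of (d).** For an integer $\nu\ge1$, take $\sigma=1$, $\delta=6$, $L=6\nu$ and

$$\rho(l)=0\quad(0<l<\nu),\qquad\rho(\nu)=\frac1{8\nu},\qquad\rho(l)=\frac1{4\nu}\quad(l>\nu).$$

Subtract $1/(4\nu)$ from every entry of a finite matrix $(\rho(|i-j|))$. The result is diagonally dominant with margin at least $1/2$. So $\rho$ is an autocovariance, and its covariance matrices have all eigenvalues at least $1/2$.

By (3), $S_n=\sqrt n$ for $n\le\nu$, and $S_n=(n+\nu)/(2\sqrt\nu)$ for $n\ge\nu$. Hence $z=12\sqrt\nu$.

For $n\ge\nu$ we have $z_n=z$ and $S_n/n\le\nu^{-1/2}$. For $n<\nu$, put $\beta=\sqrt{\nu/n}$, so that $z_n=z(\beta+1/\beta)/2$ and $S_n/n=\beta\nu^{-1/2}$. By (18),

$$R\le\nu^{-1/2}G(z)\sup_{\beta\ge1}\beta e^{-(\beta-1/\beta)^2/8}\le C\nu^{-1/2}G(z).\tag{27}$$

For the $\nu^2$ points $p=(i,j)\in P_\nu$, let $Y_p=W(p)/S_{j-i}$. All these intervals contain slot $\nu$, so two of them differ in $\|p-p'\|_1$ slots. Since $S_{j-i}^2\le9\nu/4$, the eigenvalue bound shows that the correlation $r\ge0$ of $Y_p$ and $Y_{p'}$ satisfies $1-r\ge\|p-p'\|_1/(9\nu)$.

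Let $y=z+1/z$, and let $\bar\Phi$ be the standard normal tail. Since $e^{s^2/2}\bar\Phi(s)$ is decreasing,

$$\Pr(Y_p>y,\ Y_{p'}>y)\le\bar\Phi\Big(y\sqrt{\tfrac2{1+r}}\Big)\le\bar\Phi(y)e^{-y^2(1-r)/4}\le\bar\Phi(y)e^{-4\|p-p'\|_1}.$$

The sum of $e^{-4\|p-p'\|_1}$ over $p'\ne p$ is less than $1$. Bonferroni's inequality therefore gives $\Pr(\max_pY_p>y)\ge\nu^2\bar\Phi(y)/2$.

On this event, (19) shows that the loss in the first $3\nu$ slots is at least $\sqrt\nu/z=1/12$. Moreover, $\bar\Phi(y)=-G'(y)\ge yG(y)\ge e^{-2}zG(z)$ by (18). Step 1 now gives

$$\Lambda\ge\frac{\nu zG(z)}{72e^2}.$$

Together with (27) and $m=144\nu$, this yields $\Lambda/R\ge m^2/C$. Letting $\nu\to\infty$ proves (d). ■
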